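# When Does a Causal Deepset Learn the Mean-Field Function? A Sharp Threshold under Spatial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In off-policy evaluation (OPE) under interference, causal deepsets replace the neighborhood average by a learned mean-field function, which is then reused in importance ratios. This paper asks whether fitting the outcome recovers that function. Suppose a region has $N$ neighbors, the true function has $k$ features, and the fitted one has $\ell$. If the true model is nondegenerate and $k+\ell\le N$, we prove that every fit with uniform error $\varepsilon$ recovers the true features up to an affine map and an error $O(\varepsilon)$. The fitted encoder need only be continuous, and the fitted decoder is arbitrary. When the region's own state varies the interference effect in $r$ independent directions, the condition relaxes to $k+\ell\le N+r-1$. This threshold is sharp for all $r\le k\le N$: with one more coordinate, an exact fit can share no feature with the truth. For smooth models with $\ell=k$, we also prove mean-square stability and determine the local minimax rate for the features. Its exponent involves neither $N$ nor $k$.

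## 1 Introduction

### 1.1 Background

On a ride-sharing platform, a subsidy in one region changes revenue in nearby regions. Policy evaluation usually handles this by compressing the neighbors' confounders and treatments into a short summary, most often their average (Yang et al., 2018).

Dai et al. (2024) learn the summary instead. Their permutation invariant estimator (PIE) applies an encoder to each neighbor, averages the results, and passes the average to a decoder. This average is the *mean-field function*, and it has several roles beyond prediction. Their importance sampling and doubly robust estimators call for a consistent estimate of it. Their dynamic model lets it drive both rewards and transitions.

An accurate fit does not by itself justify these uses. With three neighbors and positive confounders $\xi_j$,

$$\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3=\tfrac12\Big\{\Big(\sum_j\xi_j\Big)^2-\sum_j\xi_j^2\Big\}=\exp\Big(\sum_j\log\xi_j\Big)\sum_j\xi_j^{-1}.$$

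The encoders $(\xi,\xi^2)$ and $(\log\xi,\xi^{-1})$ fit this outcome exactly and retain different information. We determine how many neighbors are needed to rule out such ambiguity.

### 1.2 Related Works

#### 1.2.1 Exposure Mappings in Causal Inference

A mean-field function is an exposure mapping in the sense of Aronow and Samii (2017). Huber et al. (2026) learn and test exposure mappings with graph autoencoders, and Schröder et al. (2026) bound causal effects when the mapping is misspecified. Our question is whether a learned sum-pooled mapping is unique.

#### 1.2.2 Permutation Invariance

The theory of deepsets (Zaheer et al., 2017) mainly asks how wide the latent layer must be to represent every invariant function. Wagstaff et al. (2022) and Syed et al. (2026) prove lower bounds by finding, through topological arguments, distinct inputs with the same pooled value. We also use such collisions, but we need a set of them with substantial volume. Our tool is a theorem of Banakh et al. (2019) on sums of connected sets. The rates of Dai et al. (2024) concern the outcome function and the policy value, and do not address the encoder.

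#### 1.2.3 Additive Index Models

The closest results concern a scalar additive index. Its uniqueness up to an affine map is classical in utility theory (Debreu, 1960). Horowitz (2001) and Horowitz and Mammen (2007, Proposition 3.1 and Theorem 3.2) identify and estimate its components under an unknown link. The latter work uses a monotone link and differentiable scalar competitors. The example above shows that uniqueness can fail for a vector index. We know of no earlier threshold or stability estimate for that case.

### 1.3 Contributions

First, we prove a Lipschitz stability estimate that holds simultaneously for all continuous encoders below an explicit width and for all decoders. It therefore covers ReLU networks of any depth and any weight size. Second, we show that the width condition is sharp, and that exceeding it can bias policy evaluation. Third, for smooth models we transfer mean-square prediction error to the features and determine their local minimax rate.

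### 1.4 Paper Outline

Section 2 gives the model, Section 3 the results, and Section 4 some examples. Section 5 lists open questions. All proofs are in the Appendix.

## 2 The Mean-Field Function under Spatial Interference

### 2.1 Model and Assumptions

Fix a region with $N$ neighbors. A confounder-treatment pair is $z=(x,a)\in\mathcal Z=[0,1]^M\times\{0,1\}$. Write $\mathbf z=(z_0,z_1,\dots,z_N)$, where $z_0$ belongs to the region itself. For a function $g$ on $\mathcal Z$, set

$$m_g=\frac1N\sum_{j=1}^N g(z_j),\qquad t=\sum_{j=1}^N a_j .$$

The true mean outcome and a fitted PIE are

$$f(\mathbf z)=\psi(z_0,t,m_\phi),\qquad \tilde f(\mathbf z)=\tilde\psi(z_0,t,m_{\tilde\phi}),$$

with encoders $\phi:\mathcal Z\to\mathbb R^k$ and $\tilde\phi:\mathcal Z\to\mathbb R^\ell$.

The architecture of Dai et al. (2024) has no separate argument for the treated count $t$. We include it because it costs no latent coordinate. Adding a large multiple of $a$ to one coordinate of a bounded encoder already reveals $t$ to the decoder.

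**Assumption 1 (Nonredundant features).** The encoder $\phi$ is continuous, and $w^\top\phi$ is not a function of $a$ alone for any $w\ne0$.

Let $D$ be the convex hull of $\phi(\mathcal Z)$. Write $\nabla\psi$ for the gradient in the last argument, and put

$$\Gamma(t,u)=\operatorname{span}\{\nabla\psi(z_0,t,u):z_0\in\mathcal Z\}.$$

**Assumption 2 (Nondegenerate decoder).** The gradient $\nabla\psi$ exists and is continuous in $(z_0,u)\in\mathcal Z\times\mathbb R^k$. For every $t$ and every $w\neq0$, the set $\{u\in D:w\perp\Gamma(t,u)\}$ has Lebesgue measure zero.

For an analytic decoder, this only requires that no latent direction be ignored altogether at any value of $t$. Monotonicity is not needed.

**Definition 1 (Modulation rank).** Let $r=\max\{1,\ \min_{t,\,u\in D}\dim\Gamma(t,u)\}$.

Thus $1\le r\le k$. We have $r=1$ if $z_0$ enters additively. We have $r=k$ if $\psi=\theta(z_0)^\top u$ and the coefficients $\theta(z_0)$ span $\mathbb R^k$.

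A decoder can undo an invertible linear map of the features and any offset that depends on treatment. We measure recovery modulo these operations.

**Definition 2 (Recovery error).** With $B$ ranging over $k\times\ell$ matrices and $b$ over maps $\{0,1\}\to\mathbb R^k$, let

$$d_\infty(\phi;\tilde\phi)=\min_{B,b}\|\phi-B\tilde\phi-b(a)\|_\infty .$$

Define $d_2$ in the same way with the $L_2$ norm. Unmarked $L_2$ norms use the uniform probability measure.

### 2.2 Application to Policy Evaluation

Let $\omega$ be the density ratio of $\mathbf Z$ under a target policy $\pi$ relative to the behavior policy, assumed to exist. Following Dai et al. (2024), its variance is reduced by conditioning on the summary:

$$\tilde\omega=\mathbb E(\omega\mid Z_0,t,m_{\tilde\phi}).$$

Consider any response governed by the true mean-field function:

$$\mathbb E(Y^\dagger\mid\mathbf Z)=\psi^\dagger(Z_0,t,m_\phi),\tag{1}$$

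where $\psi^\dagger$ is bounded and $L$-Lipschitz in $u\in\mathbb R^k$. Its policy value is $J^\dagger(\pi)=\mathbb E(\omega Y^\dagger)$. When $\tilde\phi=\phi$, the ratio $\tilde\omega$ is unbiased for all such responses. We ask whether a summary learned from one response keeps this property.

## 3 Theoretical Results

### 3.1 Identification

**Theorem 1 (Stable identification).** Suppose Assumptions 1 and 2 hold and

$$k+\ell\le N+r-1.\tag{2}$$

There is a constant $C$, depending only on $(\psi,\phi,N)$, such that for every continuous $\tilde\phi:\mathcal Z\to\mathbb R^\ell$ and every function $\tilde\psi$,

$$d_\infty(\phi;\tilde\phi)\le C\,\|f-\tilde f\|_\infty .$$

For an exact fit, this gives $\phi=B\tilde\phi+b(a)$, and Assumption 1 forces $B$ to have rank $k$. Hence $k$ is the smallest possible latent dimension when $N\ge2k-r$. When $N\ge 2k-r+1$, the encoder of that dimension is unique up to an invertible $B$ and an offset.

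**Theorem 2 (Sharpness).** Let $M\ge1$ and $1\le r\le k\le N$. There is a polynomial model of modulation rank $r$, satisfying Assumptions 1 and 2, that has an exact analytic fit with $k+\ell=N+r$ and the following properties.

1. No combination $w^\top\phi$ with $w\ne0$ lies in the span of $\tilde\phi$, $1$ and $a$.
2. Suppose $r<k$ and $M\ge2$. Let all confounders be independent and uniform, and let treatments be independent fair coins. Then $\mathbb E(\tilde\omega Y^\dagger)\ne J^\dagger(\pi)$ for some response satisfying (1) and some deterministic policy common to all regions.

Continuity of $\tilde\phi$ cannot be dropped from Theorem 1. Partition $\mathcal Z$ into small cells, and let a scalar encoder equal $(N+1)^i$ on cell $i$. Its pooled value reveals every cell count. It therefore fits $f$ with arbitrarily small uniform error, although one feature cannot approximately span $k\ge2$ features.

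Changing this encoder on a small set makes it continuous and keeps the $L_2$ error small. An $L_2$ version of Theorem 1 therefore needs more regularity.

### 3.2 Estimation

Let $\mathcal W_J^{s,\infty}$ denote the functions whose weak derivatives of order at most $s$ are bounded by $J$. Fix integers $\alpha,\beta\ge2$. Let $\mathcal P$ consist of the pairs with $k$ features such that, for each value of the discrete arguments,

- every encoder coordinate lies in $\mathcal W_J^{\beta,\infty}([0,1]^M)$;
- the decoder lies in $\mathcal W_J^{\alpha,\infty}([0,1]^M\times\mathbb R^k)$.

Let $\mathcal U_\rho$ be the set of pairs in $\mathcal P$ within $C^1$ distance $\rho$ of $(\psi,\phi)$. Primes label other models and never denote derivatives.

**Assumption 3 (Smoothness).** The pair $(\psi,\phi)$ belongs to $\mathcal P$, and $\phi$ satisfies its derivative bounds with a constant smaller than $J$.

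**Theorem 3 (Mean-square stability).** Suppose Assumptions 1–3 hold and $N\ge2k-r+1$. There are $\rho,C>0$ such that

$$d_2(\phi';\tilde\phi)\le C\,\|f'-\tilde f\|_2\qquad\text{for all }(\psi',\phi')\in\mathcal U_\rho,\ (\tilde\psi,\tilde\phi)\in\mathcal P .$$

Any estimate of the outcome function can thus be converted into an estimate of the features with the same rate, by taking an $L_2$-nearest member of $\mathcal P$.

**Assumption 4 (Sampling).** We observe $S$ independent copies of $(\mathbf Z,Y)$. The law $P$ of $\mathbf Z$ has a density bounded above and away from zero. The response equals its mean outcome function plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

Put $\epsilon_S=S^{-\beta/(2\beta+M)}+S^{-\alpha/(2\alpha+M+k)}$. Among the outcome functions generated by $\mathcal P$, take a smallest $\epsilon_S$-net in the uniform norm. Let $\hat\phi_{\rm LS}$ be the encoder of a least squares fit over this net.

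**Theorem 4 (Convergence rate and minimax optimality).** Suppose Assumptions 1–4 hold and $N\ge2k-r+1$. For every sufficiently small $\rho>0$ and all large $S$,

$$\sup_{(\psi',\phi')\in\mathcal U_\rho}\mathbb E\,d_2(\phi';\hat\phi_{\rm LS})^2\le C\epsilon_S^2,\tag{3}$$

$$cS^{-\frac{2\beta}{2\beta+M}}\le\inf_{\hat\phi}\sup_{(\psi',\phi')\in\mathcal U_\rho}\mathbb E\,d_2(\phi';\hat\phi)^2\le CS^{-\frac{2\beta}{2\beta+M}}.\tag{4}$$

The infimum is over estimators with $k$ coordinates. The constants $c,C>0$ do not depend on $S$.

The rate in (4) is that of regression on a single neighbor's confounders. Least squares attains it when $\alpha/(M+k)\ge\beta/M$. For rougher decoders, our upper bound uses an estimator that knows $P$ and starts from the center of $\mathcal U_\rho$.

### 3.3 Nondynamic and Dynamic Results

**Corollary 1 (Learned importance ratios).** Under the conditions of Theorem 1, every policy with a ratio $\omega$ and every response satisfying (1) obey

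$$|\mathbb E(\tilde\omega Y^\dagger)-J^\dagger(\pi)|\le2LC\|f-\tilde f\|_\infty .$$

If the fit is exact and $\ell=k$, then $\tilde\omega=\mathbb E(\omega\mid Z_0,t,m_\phi)$.

The bound does not depend on the size of $\omega$.

**Corollary 2 (From rewards to transitions).** Let $f$ be the mean reward, and suppose the conditions of Theorem 1 hold. Suppose the region's transition kernel depends only on $(z_0,t,m_\phi)$ and is $L$-Lipschitz in $m_\phi$ in total variation. Then two configurations with the same $(z_0,t,m_{\tilde\phi})$ have kernels within $2LC\|f-\tilde f\|_\infty$ of each other.

## 4 Examples

Consider a hexagonal grid, so that $N=6$, and a decoder satisfying Assumption 2. Let $x_1$ and $x_2$ be scaled driver and order counts.

| True features | $k$ | $r$ | Largest $\ell$ allowed by (2) |
|---|---|---|---|
| Mismatch $\lvert x_1-x_2\rvert$ | 1 | 1 | 5 |
| Classical mean field $(x_1,x_2)$ | 2 | 1 | 4 |
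| $(x_1,x_2,ax_2)$ | 3 | 1 | 3 |
| $(x_1,x_2,ax_2)$ with fully varying coefficients | 3 | 3 | 5 |

For each pair $(k,r)$ in the table, Theorem 2 gives a model in which one more coordinate defeats recovery.

## 5 Discussion

Approximation theory favors wide latent layers. Our results give a reason to limit the width when the learned summary is to be interpreted or reused. Three questions remain.

*(i) Typical models.* The threshold is sharp over all models of a given rank. We do not know whether a generic model tolerates wider encoders.

*(ii) Constants and excess width.* Our constants depend on $N$ and on the true model, and they are not explicit. Theorem 3 also requires $\ell=k$, whereas Theorem 1 does not.

*(iii) Unknown designs.* When $P$ is unknown and the decoder is rough, there is a gap between (3) and the lower bound in (4).

# Appendix

## A Definitions and Notation

Write $\mathbb B^p$ for the Euclidean unit ball and $\operatorname{vol}$ for Lebesgue measure in the ambient dimension, with $\operatorname{vol}\mathbb R^0=1$. Positive constants $c,C$ may change between lines.

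For a continuous $g:\mathcal Z\to\mathbb R$, let

$$\operatorname{osc}(g)=\max_{x,x',a}|g(x,a)-g(x',a)|.$$

A *chord* of a continuous map $\gamma:\mathcal Z\to\mathbb R^p$ is a vector $\gamma(x,a)-\gamma(x',a)$. The convex hull $\mathcal C(\gamma)$ of the chords is compact and symmetric. Its support function is $w\mapsto\operatorname{osc}(w^\top\gamma)$.

**Lemma 1 (Banakh et al., 2019, Theorem 4).** Let $K_1,\dots,K_p\subset\mathbb R^p$ be compact and connected, with $0,\zeta_j\in K_j$. Then $\operatorname{vol}(K_1+\dots+K_p)\ge|\det(\zeta_1,\dots,\zeta_p)|$.

**Lemma 2.** Suppose $p\le N$ and $\mathcal C(\gamma)$ has nonempty interior. There is a compact family $\mathcal F$ of neighbor configurations, all with the same treatment vector, such that $K=m_\gamma(\mathcal F)$ lies in a translate of $\mathcal C(\gamma)$ and

$$\operatorname{vol}K\ge(2N)^{-N}\operatorname{vol}\mathcal C(\gamma).$$

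*Proof.* Choose chords $\zeta_1,\dots,\zeta_p$ that maximize $\Delta=|\det(\zeta_1,\dots,\zeta_p)|$. By Cramer's rule, every chord is a combination of them with coefficients in $[-1,1]$. Hence $\operatorname{vol}\mathcal C(\gamma)\le2^p\Delta$.

For $j\le p$, let neighbor $j$ move along the segment joining the two points that define $\zeta_j$. Fix the other neighbors. Lemma 1 gives $\operatorname{vol}K\ge N^{-p}\Delta$. Any two points of $K$ differ by an average of chords, which gives the inclusion. ∎

**Lemma 3.** Let $\mathcal C\subset\mathbb R^p$ be a convex body, and let $T:\mathbb R^p\to\mathbb R^k$ be linear with $T\mathcal C\supset s\mathbb B^k$ for some $s>0$. If $y$ is uniform on $\mathcal C$, then $Ty$ has density at most $2^p/\operatorname{vol}(s\mathbb B^k)$.

*Proof.* The density $g(u)$ is proportional to the $(p-k)$-volume of the section $\mathcal C\cap T^{-1}(u)$. For $u_0\in T\mathcal C$ and $u\in s\mathbb B^k$, the section over $(u_0+u)/2$ contains a half-size copy of the section over $u_0$. So $g((u_0+u)/2)\ge2^{k-p}g(u_0)$. Integrating over $u$ gives $2^k\ge2^{k-p}g(u_0)\operatorname{vol}(s\mathbb B^k)$. ∎

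## B Proof of Theorem 1

Fix any $\varepsilon>0$ with $\varepsilon\ge\|f-\tilde f\|_\infty$. It suffices to prove $d_\infty\le C\varepsilon$. We use the fit only through the following property. If two neighbor configurations have the same $t$ and the same $m_{\tilde\phi}$, then their true summaries $u,u'$ satisfy

$$|\psi(z_0,t,u)-\psi(z_0,t,u')|\le2\varepsilon\quad\text{for all }z_0.\tag{5}$$

### B.1 Error Decomposition

If a nontrivial combination of $\tilde\phi$ depends only on $a$, then one coordinate of $m_{\tilde\phi}$ is determined by $t$ and the others, and we delete it. We may therefore assume $\operatorname{osc}(v^\top\tilde\phi)>0$ for $v\ne0$, allowing $\ell=0$.

The function $\delta(w)=\min_v\operatorname{osc}(w^\top\phi-v^\top\tilde\phi)$ is a seminorm on $\mathbb R^k$. By John's ellipsoid theorem, there are orthonormal coordinates and numbers $\delta_1\ge\dots\ge\delta_k\ge0$ such that

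$$k^{-1/2}\Big(\sum_i\delta_i^2w_i^2\Big)^{1/2}\le\delta(w)\le\Big(\sum_i\delta_i^2w_i^2\Big)^{1/2}.\tag{6}$$

We work in these coordinates. They depend on the fit, so every constant below is chosen independently of them.

Choosing a minimizer for each coordinate gives

$$\phi=B\tilde\phi+h,\qquad\operatorname{osc}(h_i)\le\delta_i .$$

Thus $d_\infty\le\sqrt k\,\delta_1$. Also $\delta_1\le C$, because $\delta(w)\le\operatorname{osc}(w^\top\phi)$. Our goal is $\delta_1\le C\varepsilon$.

For any $q\le k-r+1$ with $\delta_q>0$, put

$$\gamma=(h_1/\delta_1,\dots,h_q/\delta_q,\tilde\phi),\qquad\mathcal C=\mathcal C(\gamma),\qquad\tilde{\mathcal C}=\mathcal C(\tilde\phi).$$

The dimension of $\gamma$ is $q+\ell\le N$, by (2). By (6), the support function of $\mathcal C$ at $(\lambda,v)\in\mathbb R^q\times\mathbb R^\ell$ is at least $k^{-1/2}|\lambda|$. It is also positive when $\lambda=0$ and $v\ne0$. So $\mathcal C$ has nonempty interior, and

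$$k^{-1/2}\mathbb B^q\times\{0\}\ \subset\ \mathcal C\ \subset\ [-1,1]^q\times\tilde{\mathcal C}.$$

The projection of $\mathcal C$ on the last $\ell$ coordinates is $\tilde{\mathcal C}$. By convexity, every section over $\frac12\tilde{\mathcal C}$ contains a ball of radius $\frac12k^{-1/2}$. Lemma 2 therefore gives a family $\mathcal F$, with a common count $t$, such that $K=m_\gamma(\mathcal F)$ satisfies

$$K\subset y_0+\mathcal C\subset y_0+[-1,1]^q\times\tilde{\mathcal C},\qquad\operatorname{vol}K\ge(2N)^{-N}\operatorname{vol}\mathcal C\ge c\operatorname{vol}\tilde{\mathcal C}.\tag{7}$$

### B.2 The Last $r$ Directions

Suppose $r\ge2$, and take $q=k-r+1$. We show that

$$\delta_{k-r+1}\le C\varepsilon.\tag{8}$$

We may assume $\delta_q\ge\varepsilon$. By (7) and Fubini's theorem, the section of $K$ over some $v\in\mathbb R^\ell$ has $q$-volume at least $c$. Let $U\subset D$ be the set of true summaries of the configurations in $\mathcal F$ with $m_{\tilde\phi}=v$. On these configurations $m_\phi=Bv+m_h$. So $U$ lies in a box with sides $\delta_1,\dots,\delta_k$, and its projection on the first $q$ coordinates has volume at least $c\,\delta_1\cdots\delta_q$.

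We next bound this volume from above. At each $u_0\in D$, choose $r$ values of $z_0$ that give independent gradients. Let $\Psi:\mathbb R^k\to\mathbb R^r$ collect the corresponding functions $\psi(z_0,t,\cdot)$, and let $A$ be its Jacobian at $u_0$.

By the Cauchy–Binet formula, in any orthonormal coordinates some $r\times r$ minor of $A$ has square at least $\det(AA^\top)/\binom kr$. Let $I$ be the set of the other $k-r=q-1$ indices. Then $|y|\le C_A(|y_I|+|Ay|)$ for all $y$, where $C_A$ does not depend on the coordinates. On a small ball about $u_0$, the Jacobian of $\Psi$ is within $1/(2C_A)$ of $A$. For $u,u'$ in that ball,

$$|u-u'|\le2C_A\{|u_I-u'_I|+|\Psi(u)-\Psi(u')|\}.\tag{9}$$

Cover $D$ by finitely many such balls. Within each, partition $U$ according to a grid of side $\varepsilon$ in the coordinates $I$. The number of pieces is at most

$$\prod_{i\in I}(1+\delta_i/\varepsilon)\le\prod_{i<q}(2\delta_i/\varepsilon).$$

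By (5) and (9), each piece has diameter at most $C\varepsilon$. The projection of $U$ therefore has volume at most $C\varepsilon\,\delta_1\cdots\delta_{q-1}$. Comparing the two volume bounds proves (8).

### B.3 The Remaining Directions

Now let $r\ge1$ be arbitrary. Assume $\delta_1>0$, and take the largest $q\le k-r+1$ with $\delta_q>0$. For $i>q$, either $\delta_i=0$ or (8) applies, so $\delta_i\le C\varepsilon$. Since $\delta_1\le C$, we may also assume that $\varepsilon$ is smaller than any fixed constant.

Define $T(s,v)=Bv+(\delta_1s_1,\dots,\delta_qs_q,0,\dots,0)$. Then $T\gamma=\phi-(0,\dots,0,h_{q+1},\dots,h_k)$. Consequently, there is an affine map $\Lambda$ with linear part $T$ such that

$$|m_\phi-\Lambda(m_\gamma)|\le C\varepsilon\quad\text{on }\mathcal F.\tag{10}$$

Let $\tau=\min_{|w|=1}\operatorname{osc}(w^\top\phi)$, which is positive by Assumption 1. The support function of $T\mathcal C$ is at least $\tau-C\varepsilon$ on unit vectors. Hence $T\mathcal C\supset\frac\tau2\mathbb B^k$ for small $\varepsilon$.

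For a unit vector $w$ and $0<\eta\le1$, define

$$G_\eta(w)=\Big\{u:\operatorname{dist}(u,D)\le\eta,\ \max_{z_0}|w^\top\nabla\psi(z_0,t,u)|\le\eta\Big\}.$$

As $\eta\downarrow0$, these compact sets decrease to a null set, by Assumption 2. Their volumes tend to zero uniformly in $w$. Indeed, if $w_n\to w$ and $\eta_n\to0$, then for each $\eta>0$ we eventually have $G_{\eta_n}(w_n)\subset G_\eta(w)$. There are finitely many values of $t$, so the convergence is uniform in $t$ as well.

Let $e_1$ denote the first coordinate vector. By Lemma 3 and (7), we can fix a constant $\eta$ such that

$$K'=\{y\in K:\Lambda y\notin G_\eta(e_1)\}$$

has volume at least $\frac12\operatorname{vol}K$. By (7) and Fubini's theorem, some line parallel to the first axis meets $K'$ in a set of length at least $c$. This set lies in an interval of length 2.

Choose a constant $\nu\in(0,1]$ so small that $\nu\delta_1\le1$ and that, within distance 2 of $D$, the gradient $\nabla\psi(z_0,t,\cdot)$ varies by at most $\eta/2$ over distances $\nu\delta_1$. Cutting the line into intervals of length $\nu$ gives $y,y'\in K'$ with

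$$y'-y=se_1,\qquad c\nu\le s\le\nu .$$

Put $u=\Lambda y$ and $u'=\Lambda y'=u+s\delta_1e_1$. For small $\varepsilon$, (10) places $u$ within $\eta$ of $D$. Since $u\notin G_\eta(e_1)$, some $z_0$ has $|e_1^\top\nabla\psi(z_0,t,u)|>\eta$. The choice of $\nu$ then gives

$$|\psi(z_0,t,u')-\psi(z_0,t,u)|\ge\eta s\delta_1/2\ge c\,\delta_1 .$$

The configurations that produce $y$ and $y'$ have the same $t$ and the same $m_{\tilde\phi}$. By (5), (10) and the local Lipschitz continuity of $\psi$, the left side is at most $C\varepsilon$. Hence $\delta_1\le C\varepsilon$. ∎

## C Proof of Theorem 2

### C.1 The Two Representations

Let $\xi(x,0)=1+x_1$ and $\xi(x,1)=1+x_M$, and write $\xi_j=\xi(z_j)$. Let $\mathrm e_n$ be the elementary symmetric polynomial of degree $n$ in $N$ variables. With $x_{0,1}$ the first confounder of the central region, set

$$\phi=(\xi,\dots,\xi^k),\qquad f=\sum_{i=0}^{r-1}x_{0,1}^{\,i}\,\mathrm e_{k-i}(\xi_1,\dots,\xi_N).$$

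Assumption 1 is immediate. Newton's identities express $\mathrm e_n$ as a polynomial $E_n$ in the power sums $p_1,\dots,p_n$, with

$$\sum_{n\ge0}E_ns^n=\exp\Big(\sum_{i\ge1}\frac{(-1)^{i-1}p_is^i}{i}\Big),\qquad\frac{\partial E_n}{\partial p_i}=\frac{(-1)^{i-1}}{i}E_{n-i}.$$

Here $E_0=1$ and $E_n=0$ for $n<0$. The decoder is $\psi=\sum_{i<r}x_{0,1}^{\,i}E_{k-i}(Nu)$.

The polynomials $E_0,\dots,E_{k-1}$ have different weighted degrees, so $w^\top\nabla E_k$ is a nonzero polynomial for $w\neq0$. This proves Assumption 2. The gradients of $E_{k-r+1},\dots,E_k$ form a triangular system with nonzero constant pivots. Evaluated at $Nu$, they span $\Gamma(t,u)$, so the modulation rank is $r$.

For the second representation, let $\ell=N+r-k$ and $\tilde\phi=(\log\xi,\xi^{-1},\dots,\xi^{-(\ell-1)})$. We have

$$\mathrm e_n(\xi_1,\dots,\xi_N)=\exp\Big(\sum_j\log\xi_j\Big)\,\mathrm e_{N-n}(\xi_1^{-1},\dots,\xi_N^{-1}).$$

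For $n\ge k-r+1$ we have $N-n\le\ell-1$. So $f$ is an analytic function of $(z_0,m_{\tilde\phi})$. Part 1 follows because $\log\xi$ and the integer powers of $\xi$ are linearly independent on $[1,2]$.

### C.2 Bias of the Learned Ratio

Under the stated design, the $\xi_j$ are independent and uniform on $[1,2]$, and they are independent of $Z_0$ and the treatments. Take $Y^\dagger=m_\xi$, which satisfies (1), and let

$$R=m_\xi-\mathbb E(m_\xi\mid Z_0,t,m_{\tilde\phi}).$$

Then $R$ is a bounded symmetric function of $\xi_1,\dots,\xi_N$, and the bias is $-\mathbb E_\pi R$.

Since $r<k$, we have $\ell+1\le N$. By the Vandermonde determinant, $(m_\xi,m_{\tilde\phi})$ has a Jacobian of rank $\ell+1$ whenever the $\xi_j$ are distinct. Its law is therefore absolutely continuous and gives zero mass to the graph of any measurable function of $m_{\tilde\phi}$. Hence $R\neq0$ in $L_2$.

Let $g:[0,1]\to[-\frac14,\frac14]$ have integral zero. Under the randomized policy with treatment probability $\frac12+g(x_M)-g(x_1)$, each $\xi_j-1$ has density $1+2g$. Suppose all these policies had zero bias. Then the homogeneous polynomial

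$$G\mapsto\int R(\xi_1,\dots,\xi_N)\prod_{j=1}^NG(\xi_j)\,d\xi$$

would vanish near $G=1$ in $L_\infty[1,2]$, and hence everywhere. Polarization and the symmetry of $R$ would give $R=0$. So some randomized policy has nonzero bias.

Every $[0,1]$-valued function on $[0,1]^M$ is a weak-star limit of indicators. Along such a sequence, products in distinct variables also converge weak-star, so $\mathbb E_\pi R$ converges. Some deterministic policy therefore has nonzero bias. ∎

## D Proof of Theorem 3

We first prove a linear estimate by a compactness and uniqueness argument. The notation $g\perp(\chi,1,a)$ means that every coordinate of $g$ is orthogonal in $L_2$ to $1$, to $a$, and to every coordinate of $\chi$.

**Lemma 4 (Linearized stability).** Under the conditions of Theorem 3, there is $c>0$ such that

$$\|\nabla\psi(z_0,t,m_\chi)^\top m_g-\eta(z_0,t,m_\chi)\|_2\ge c\,d_2(g;\chi)$$

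for all $\chi$ sufficiently close to $\phi$ in $C^1$, all $g\in L_2(\mathcal Z;\mathbb R^k)$, and all Borel functions $\eta$.

*Proof.* Subtracting $B\chi+b(a)$ from $g$ only changes $\eta$. If the lemma fails, there are therefore $\chi_n\to\phi$ in $C^1$, functions $\eta_n$, and unit vectors $g_n\perp(\chi_n,1,a)$ such that

$$\nabla\psi(z_0,t,m_{\chi_n})^\top m_{g_n}-\eta_n(z_0,t,m_{\chi_n})\to0\quad\text{in }L_2.\tag{11}$$

Pass to a subsequence along which $g_n$ converges weakly to $g$. Then $g\perp(\phi,1,a)$.

**Step 1: the convergence is strong and $g$ is $C^1$.** Fix $z^*\in\mathcal Z$. By Assumption 1, the partial derivatives of $\phi$ at interior points span $\mathbb R^k$. Since $N-1\ge k$, we can fix treatments for neighbors $2,\dots,N$ so that

$$\Phi(y)=N^{-1}\sum_{j\ge2}\phi(z_j)$$

has rank $k$ at some interior point $y^*$. Here $y$ collects the confounders of these neighbors. Split $y=(y',y'')$ so that the $k\times k$ matrix $\partial\Phi/\partial y'$ is invertible at $y^*$. Define $\Phi_n$ in the same way from $\chi_n$.

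The inverse function theorem gives a box $Y'\times Y''$ about $y^*$ and an open ball $O$ about $\Phi(y^*)$ with the following property. For all large $n$ and all $y''\in Y''$, both $\Phi_n(\cdot,y'')$ and $\Phi(\cdot,y'')$ map $Y'$ diffeomorphically onto sets containing $O$.

Put $W_n=|\det(\partial\Phi_n/\partial y')|/\operatorname{vol}Y''$ on the box and $W_n=0$ elsewhere. Define $W$ likewise from $\Phi$. For integrable $\zeta$ supported in $O$,

$$\int\zeta(\Phi_n(y))W_n(y)\,dy=\int\zeta(u)\,du.\tag{12}$$

Take a nonzero smooth $\vartheta\ge0$ with compact support in $\phi(z^*)/N+O\subset D$, and set

$$\Theta(u)=\vartheta(u)\int\nabla\psi(z_0,t,u)\nabla\psi(z_0,t,u)^\top dz_0,\qquad H=\int\Theta(u)\,du .$$

The function $\Theta$ is Lipschitz because $\alpha\ge2$. The matrix $H$ is positive definite by Assumption 2.

For $z_1$ in a small neighborhood $V$ of $z^*$ and all large $n$, the function $\vartheta(\chi_n(z_1)/N+\cdot)$ is supported in $O$. Multiply (11) by $N\vartheta(m_{\chi_n})\nabla\psi(z_0,t,m_{\chi_n})W_n(y)$ and integrate over $(z_0,y)$. By (12), the term involving $\eta_n$ becomes a vector $b_n$ that does not depend on $z_1$. We obtain

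$$Hg_n(z_1)-b_n+\int\Theta\Big(\frac{\chi_n(z_1)}N+\Phi_n(y)\Big)\sum_{j\ge2}g_n(z_j)\,W_n(y)\,dy\ \to\ 0\quad\text{in }L_2(V).$$

The integral is uniformly bounded. Its kernel converges uniformly and $g_n$ converges weakly, so it converges pointwise, and hence in $L_2(V)$, to

$$F(z_1)=\int\Theta\Big(\frac{\phi(z_1)}N+\Phi(y)\Big)\sum_{j\ge2}g(z_j)\,W(y)\,dy .$$

Thus $Hg_n-b_n$ converges strongly. Weak convergence of $g_n$ then forces $b_n$ to converge to some $b$. So $g_n\to g=H^{-1}(b-F)$ strongly on $V$.

Since $\Phi$ is a submersion on the box, it pushes the vector measure $\sum_{j\ge2}g(z_j)W(y)\,dy$ forward to one with an integrable density. The convolution of a compactly supported Lipschitz function with an integrable function is $C^1$. Hence $F$ is $C^1$. Covering $\mathcal Z$ by finitely many sets $V$ shows that $g_n\to g$ in $L_2$, that $\|g\|_2=1$, and that $g$ is $C^1$.

**Step 2: the limiting equation.** Take an interior neighbor configuration at which $m_\phi$ has rank $k$. Near it, complete $u=m_\phi$ to a chart $(u,y'')$ using some of the original coordinates. For large $n$, the maps $(m_{\chi_n},y'')$ are also charts. On a fixed product box, their inverses converge uniformly and have Jacobians bounded above and away from zero.

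By Step 1 and (11), $\eta_n(z_0,t,u)$ converges in $L_2(dz_0\,du\,dy'')$ to the continuous function $\nabla\psi(z_0,t,u)^\top m_g(u,y'')$. This limit is therefore independent of $y''$. So for each $w\in\Gamma(t,u)$, the differential of $w^\top m_g$ vanishes on the kernel of the differential of $m_\phi$. Equivalently, there is $\lambda\in\mathbb R^k$ such that

$$\nabla_x(w^\top g-\lambda^\top\phi)(z_j)=0\quad\text{for }j=1,\dots,N.\tag{13}$$

**Step 3: counting dimensions.** Let $s$ be the dimension of the span of the coordinates of $g$, so that $1\le s\le k$. The space $R_0=\{w:w^\top g=0\}$ has dimension $k-s$. Because $g\perp(\phi,1,a)$, the coordinates of $\phi$ and $g$ span a space $\mathcal V$ of dimension $k+s$. Every nonzero member of $\mathcal V$ has a nonzero $x$-gradient at some interior point.

Choose interior points $z_1,\dots,z_N$ one at a time. Let $\mathcal V_0$ be the subspace of $\mathcal V$ whose gradients vanish at all points chosen so far. While $\mathcal V_0\ne0$, select a nonzero member, taking it from the span of $\phi$ if possible. Choose the next point where its gradient is nonzero.

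At the end, $m_\phi$ has rank $k$, and $\dim\mathcal V_0\le\max(0,k+s-N)$. Both properties persist at nearby configurations. By (13), the functions $w^\top g$ with $w\in\Gamma(t,u)$ lie in the image of $\mathcal V_0$ under orthogonal projection onto the span of $g$. Hence

$$\dim\Gamma(t,u)\le\dim(\Gamma(t,u)\cap R_0)+\max(0,k+s-N).$$

If $k+s\le N$, this gives $\Gamma(t,u)\subset R_0\neq\mathbb R^k$ on a nonempty open subset of $D$. That contradicts Assumption 2.

If $k+s>N$, then $N<2k$, so $r\ge2$ and $\dim\Gamma(t,u)\ge r$. We obtain $r\le(k-s)+(k+s-N)=2k-N$, which contradicts $N\ge2k-r+1$. ∎

*Proof of Theorem 3.* If the theorem fails, there are $(\psi_n,\phi_n)\in\mathcal U_{1/n}$ and $(\tilde\psi_n,\tilde\phi_n)\in\mathcal P$ with

$$d_2(\phi_n;\tilde\phi_n)>n\|f_n-\tilde f_n\|_2 .$$

The left side is bounded, so $\|f_n-\tilde f_n\|_2\to0$. By the Arzelà–Ascoli theorem, a subsequence of $(\tilde\psi_n,\tilde\phi_n)$ converges in $C^1$ on compact sets to an exact fit $(\tilde\psi,\tilde\phi)$ of $f$. Theorem 1 gives $\phi=B\tilde\phi+b(a)$ with $B$ invertible.

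Let $\chi_n=B_n\tilde\phi_n+b_n(a)$ be the $L_2$ projection of $\phi_n$ on the span of $(\tilde\phi_n,1,a)$. The Gram matrices converge to an invertible matrix, so $B_n\to B$ and $\chi_n\to\phi$ in $C^1$. For large $n$, the matrix $B_n$ is invertible, and $\tilde f_n$ is a function of $(z_0,t,m_{\chi_n})$.

Put $g_n=\phi_n-\chi_n$. Then $g_n\to0$ uniformly, and $\|g_n\|_2=d_2(g_n;\chi_n)=d_2(\phi_n;\tilde\phi_n)$. Taylor expansion gives, for some function $\eta_n$,

$$f_n-\tilde f_n=\nabla\psi(z_0,t,m_{\chi_n})^\top m_{g_n}-\eta_n(z_0,t,m_{\chi_n})+o(1)|m_{g_n}|,$$

where the $o(1)$ is uniform. Since $\|m_{g_n}\|_2\le\|g_n\|_2$, Lemma 4 yields $\|f_n-\tilde f_n\|_2\ge(c-o(1))\,d_2(\phi_n;\tilde\phi_n)$. This is a contradiction. ∎

## E Proof of Theorem 4

By Assumption 4, the norms of $L_2(P)$ and $L_2$ are equivalent.

### E.1 Least Squares

A ball $\mathcal W_J^{s,\infty}$ on a $p$-dimensional cube has uniform $\epsilon$-entropy $O(\epsilon^{-p/s})$ (Kolmogorov and Tikhomirov, 1959). The decoders are uniformly Lipschitz, so the net $\mathcal G$ satisfies

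$$\log|\mathcal G|\le C\big(\epsilon_S^{-M/\beta}+\epsilon_S^{-(M+k)/\alpha}\big)\le CS\epsilon_S^2 .$$

With Gaussian noise and a bounded regression function, least squares over a finite bounded class satisfies

$$\mathbb E\|\hat f-f'\|^2_{L_2(P)}\le C\Big\{\min_{g\in\mathcal G}\|g-f'\|_{L_2(P)}^2+\frac{1+\log|\mathcal G|}{S}\Big\};$$

see Schmidt-Hieber (2020, Lemma 4). The right side is at most $C\epsilon_S^2$. Theorem 3 now gives (3).

### E.2 Minimax Upper Bound

We iterate a linearized fit and remove the decoder by conditional centering, as in Robinson (1988). The constants in this subsection do not depend on $\rho$ once it is small.

Let $(\psi',\phi')\in\mathcal U_\rho$. The projection of $\phi'$ on the span of $(\phi,1,a)$ is $B\phi+b(a)$, with $B=I+O(\rho)$ and $b=O(\rho)$. Set $\phi^*=B^{-1}(\phi'-b)$. Then $f'=\psi^*(z_0,t,m_{\phi^*})$, where $\nabla\psi^*=\nabla\psi+O(\rho)$ on bounded sets. For a fixed $C_0$, the encoder $\phi^*$ belongs to the closed convex set

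$$\mathcal K=\{\chi:\ \chi_i(\cdot,a)\in\mathcal W_{2J}^{\beta,\infty},\ \ \chi-\phi\perp(\phi,1,a),\ \ \|\chi-\phi\|_{C^1}\le C_0\rho\}.$$

Moreover, $d_2(\phi';\chi)\le2\|\phi^*-\chi\|_2$ for every $\chi$.

For $\chi\in\mathcal K$, define

$$\mathcal L_\chi g=\nabla\psi(Z_0,t,m_\chi)^\top\{m_g-\mathbb E(m_g\mid Z_0,t,m_\chi)\}.$$

If $g\perp(\phi,1,a)$ and $\rho$ is small, then $d_2(g;\chi)\ge\|g\|_2/2$. For such $g$, Lemma 4 gives

$$c\|g\|_2\le\|\mathcal L_\chi g\|_{L_2(P)}\le C\|g\|_2 .\tag{14}$$

Suppose we have $\chi\in\mathcal K$ and $n$ fresh observations. Take the $\mathbb R^k$-valued piecewise polynomials of degree below $\beta$ on a regular grid of $Q\asymp n^{M/(2\beta+M)}$ cells. Project them orthogonally to $(\phi,1,a)$, and call the resulting space $\mathcal H$. It has dimension at most $CQ$ and approximates $g^*=\phi^*-\chi$ within $CQ^{-\beta/M}$.

Let $(u_i)$ be an $L_2(P)$-orthonormal basis of $\mathcal L_\chi\mathcal H$. With $\mathbb P_n$ denoting the sample average, define $\hat g\in\mathcal H$ by

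$$\mathcal L_\chi\hat g=\sum_i\mathbb P_n(Yu_i)\,u_i .$$

This is an unbiased estimate of the projection of $f'$ on $\mathcal L_\chi\mathcal H$. Its mean squared error is at most $CQ/n$, because $\mathbb E(Y^2u_i^2)\le J^2+\sigma^2$.

By Taylor expansion, $f'$ is the sum of a function of $(Z_0,t,m_\chi)$, the term $\mathcal L_\chi g^*$, and a remainder of norm at most $C\rho\|g^*\|_2$. The first term is orthogonal to $\mathcal L_\chi\mathcal H$. By (14),

$$\big(\mathbb E\|\hat g-g^*\|_2^2\big)^{1/2}\le Cn^{-\beta/(2\beta+M)}+C\rho\|g^*\|_2 .$$

Take $\rho$ so small that $C\rho\le\frac12$. Update $\chi$ to the $L_2$ projection of $\chi+\hat g$ on $\mathcal K$. This projection cannot increase the distance to $\phi^*$.

Start at $\chi=\phi$, and use independent batches of sizes $2,4,\dots,2^{i_*}$, with $2^{i_*}\asymp S$. The root mean squared errors $\Delta_i$ satisfy

$$\Delta_i\le\tfrac12\Delta_{i-1}+C\,2^{-i\beta/(2\beta+M)} .$$

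Since $\beta/(2\beta+M)<1$, it follows that $\Delta_{i_*}\le CS^{-\beta/(2\beta+M)}$.

### E.3 Minimax Lower Bound

Let $\kappa\neq0$ be smooth, with compact support in $(0,1)^M$ and integral zero. Partition $[0,1]^M$ into cubes of side $h\asymp S^{-1/(2\beta+M)}$, with corners $x^{(i)}$. For binary vectors $v$, put

$$\phi_v=\phi+c_0h^\beta\sum_iv_i\,\kappa\big((x-x^{(i)})/h\big)\,e_1 .$$

For small $c_0$ and large $S$, we have $(\psi,\phi_v)\in\mathcal U_\rho$. The Varshamov–Gilbert bound gives at least $\exp(ch^{-M})$ vectors whose encoders are pairwise $cc_0h^\beta$ apart in $L_2$. The Kullback–Leibler divergences between the corresponding samples are at most $CSc_0^2h^{2\beta}\le Cc_0^2h^{-M}$.

It remains to show that the spans are separated. Let $\Pi_v$ be the orthogonal projector on the span of $(\phi_v,1,a)$. It has rank $k+2$, and the Gram matrices of these spanning functions are uniformly invertible.

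Let $\Delta$ be the first coordinate of $\phi_v-\phi_{v'}$. It has mean zero on every cube, and the spanning functions are uniformly Lipschitz in $x$. Hence $\|\Pi_{v'}\Delta\|_2\le Ch\|\Delta\|_2$. Since $(\Pi_v-\Pi_{v'})\phi_{v,1}=(I-\Pi_{v'})\Delta$, the Hilbert–Schmidt norm satisfies

$$\|\Pi_v-\Pi_{v'}\|_{\rm HS}\ge cc_0h^\beta .$$

The projector $\hat\Pi$ on the span of $(\hat\phi,1,a)$ has rank at most $k+2$. Therefore

$$\|\hat\Pi-\Pi_v\|_{\rm HS}^2\le2\|(I-\hat\Pi)\Pi_v\|_{\rm HS}^2\le C\,d_2(\phi_v;\hat\phi)^2 .$$

For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2), applied in the Hilbert–Schmidt metric, bounds the maximal risk below by $ch^{2\beta}$. This completes the proof of (4). ∎

## F Proof of Corollaries 1 and 2

Let $(B,b)$ attain $d_\infty=d_\infty(\phi;\tilde\phi)$. The vector $\bar m=Bm_{\tilde\phi}+N^{-1}\sum_jb(a_j)$ is a function of $(t,m_{\tilde\phi})$, and $|m_\phi-\bar m|\le d_\infty$. The difference $\tilde\omega-\omega$ is orthogonal to bounded functions of $(Z_0,t,m_{\tilde\phi})$. Hence

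$$|\mathbb E\{(\tilde\omega-\omega)Y^\dagger\}|=\big|\mathbb E\big[(\tilde\omega-\omega)\{\psi^\dagger(Z_0,t,m_\phi)-\psi^\dagger(Z_0,t,\bar m)\}\big]\big|\le2Ld_\infty ,$$

where we used $\mathbb E\tilde\omega=\mathbb E\omega=1$. Theorem 1 gives the bound in Corollary 1. For an exact fit with $\ell=k$, the matrix $B$ is invertible, so the two conditioning $\sigma$-fields coincide.

For Corollary 2, two configurations with the same $(t,m_{\tilde\phi})$ share the same $\bar m$. Their true summaries differ by at most $2d_\infty$, and Theorem 1 applies again. ∎
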